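\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\um}{\underline{m}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\proof}{\noindent{\bf Proof.}\ }
\newcommand{\eprf}{\hspace*{\fill}$\blacksquare$}

\begin{document}

\begin{center}
{\bf\Large A Note on the Attainable Degrees of Freedom of\\ Re-centered Sample Covariance Matrices and \emph{F}-matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract.}
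A sample covariance matrix has $n-1$ degrees of freedom when it is centered at the sample mean, and $n$ when it is centered at the population mean. This is exact for normal populations, and Zheng and Bai (2013) extended it to the central limit theorem (CLT) for linear spectral statistics of general populations. We ask which degrees of freedom $n-1+t$ can be produced by other centers. For normal populations, every real $t\in[0,2]$ is attained exactly, in every dimension $p<n$, and $2$ is the best uniform constant. When $p/n\to y\in(0,1)$, the Wishart law is attained asymptotically in total variation if and only if $t\le\pi/\arcsin\sqrt y$, and we find the limit of the smallest distance for all larger $t$. We also obtain the sharp threshold for the CLT with a non-normal population and an unknown covariance matrix. For the $F$-matrix of normal samples we prove the corresponding exact and asymptotic results. In particular, the two means can be estimated so that its eigenvalues have exactly the law they have when the means are known.
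\end{quotation}

\section{Introduction}

Let $\bX_1,\dots,\bX_n$ and $\bY_1,\dots,\bY_N$ be independent samples from two real $p$-dimensional populations with means $\mu_x,\mu_y$ and a common positive definite covariance matrix $\bT$. The scatter matrix of the first sample about a point $c$ is
\begin{equation}\label{scatter}
\bW_x(c)=\sum_{i=1}^n(\bX_i-c)(\bX_i-c)^\top=\bW_x+\delta\delta^\top,\qquad \delta=\sqrt n\,(c-\bar\bX),
\end{equation}
where $\bW_x=\bW_x(\bar\bX)$. Define $\bW_y(c)$ and $\bW_y$ in the same way. The sample means give the \emph{centralized} matrices $\mathbf S_x=\bW_x/(n-1)$, $\mathbf S_y=\bW_y/(N-1)$ and $\mathbf F=\mathbf S_x\mathbf S_y^{-1}$. The population means give the \emph{simplified} matrices $\mathbf B_x=\bW_x(\mu_x)/n$, $\mathbf B_y=\bW_y(\mu_y)/N$ and $\mathbf G=\mathbf B_x\mathbf B_y^{-1}$.

The CLTs for linear spectral statistics (LSS) of $\mathbf B_x$ and $\mathbf G$ are due to Bai and Silverstein (2004) and Zheng (2012). Pan (2014) found that passing to $\mathbf S_x$ changes the asymptotic mean. Zheng and Bai (2013) showed that, for both $\mathbf S_x$ and $\mathbf F$, the change amounts to replacing $n,N$ by $n-1,N-1$. Zheng, Bai and Yao (2015) developed this into the substitution principle.

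Thus the center determines the degrees of freedom. Can a center produce any number other than $n-1$ and $n$? By a \emph{center} we mean any random vector $c$ defined together with the sample. Our impossibility results hold in this generality. The centers we construct have the form $\bar\bX+\delta/\sqrt n$, where $\delta$ may be randomized but depends on the data only through the scatter matrices. They are therefore translation equivariant estimators of the mean.

One might expect the answer to be no. Suppose that the population is $N(\mu_x,\bI)$ with $p\ge2$, that $\delta$ is independent of $\bW_x$, and that (\ref{scatter}) is Wishart with $n-1+t$ degrees of freedom. Then $\delta\delta^\top$ has Laplace transform $\det(\bI+2\Theta)^{-t/2}$, so its principal $2\times2$ minors have mean $t(t-1)$. They vanish identically, and hence $t\in\{0,1\}$. We shall see that dependence between $\delta$ and $\bW_x$ gives a whole interval of values, and that one rank one term can do the work of two or more observations.

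Adding $\delta\delta^\top$ moves the eigenvalues to interlacing positions, so the question concerns interlacing couplings of eigenvalue distributions. For the Laguerre and Jacobi ensembles, the couplings known to us correspond to unit steps in the parameters; see Forrester and Rains (2005) and Borodin and Gorin (2015). Najnudel and Vir\'ag (2021) couple the circular and Sine$_\beta$ ensembles with themselves through a continuous family of interlacing kernels. Our exact result also has a deterministic predecessor. Askey (1990) conjectured that the zeros of two Jacobi polynomials of equal degree still interlace when a parameter is shifted by $2$. Driver, Jordaan and Mbuyi (2008) proved this for all shifts up to $2$, and Driver and Jordaan (2007) treated Laguerre polynomials. Lemma \ref{lem:exact} below is a version for random eigenvalues. Its proof adapts the Markov chain coupling of Holley (1974).

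Section 2 states the three theorems and proves the one on the $F$-matrix. Section 3 proves the other two. The lemmas used in these proofs are collected in Section 4.

\section{Main Results}

For real $d>p-1$, let $W_p(d,\bT)$ be the Wishart law. We write $\TV$ for total variation distance and $\Phi$ for the standard normal distribution function. Eigenvalues are listed in increasing order, and
$$
\lambda\prec\tl\quad\mbox{means}\quad\lambda_1\le\tl_1\le\lambda_2\le\dots\le\lambda_p\le\tl_p .
$$
Equivalently, $\chi(u)=\#\{i:\lambda_i\le u\}-\#\{i:\tl_i\le u\}$ takes only the values $0$ and $1$. For a sine series $\theta(\omega)=\sum_{k\ge1}b_k\sin k\omega$, put $\|\theta\|^2=\frac12\sum kb_k^2$, with inner product $\langle\cdot,\cdot\rangle$. For $\alpha\in\{0,-\pi\}$, let $\mathcal K_\alpha$ be the set of finite sine sums $\vartheta$ with $\alpha\le\vartheta\le\pi$ on $[0,\pi]$, and put
$$
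D_\alpha(\theta)=\inf_{\vartheta\in\mathcal K_\alpha}\|\theta-\vartheta\| .
$$
For one sample we drop the subscript $x$ and write $\nu=n-1$.

\begin{thm}\label{thm:W}
Assume that the population is $N(\mu,\bT)$ with $\bT$ known, that $2\le p\le\nu$, and that $t\ge0$.

(i) If $t\le2$, there is a center $c$ such that $\bW(c)$ has exactly the law $W_p(\nu+t,\bT)$. If $t>1+\nu/(p-1)$, there is none.

(ii) Let $t$ be fixed, $p\to\infty$ and $p/\nu\to y\in(0,1)$. Then
$$
\inf_c\TV\big(\bW(c),W_p(\nu+t,\bT)\big)\to2\Phi\big(D_0(\theta)/2\big)-1,\qquad\theta(\omega)=t\arg(1+\sqrt y\,e^{i\omega}).
$$
The limit is zero if and only if $t\le\pi/\arcsin\sqrt y$.
\end{thm}

\begin{rem}\rm
Taking $\nu=p\to\infty$ shows that the constant $2$ in (i) cannot be increased uniformly. We do not determine the largest exactly attainable $t$ for given $p$ and $\nu$. It can be smaller than the threshold in (ii): for $y=1/2$, exact equality forces $t\le3+o(1)$, while convergence in total variation is possible up to $t=4$.
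\end{rem}

The next theorem drops normality and the knowledge of $\bT$. Let $F^{y,H}$ be the generalized Mar\v cenko--Pastur law, with Stieltjes transform $m$. Then $\um(z)=ym(z)-(1-y)/z$ is the solution in $\mathbb C^+$ of
\begin{equation}\label{MP}
z=-\frac1{\um}+y\int\frac{\tau}{1+\tau\um}\,dH(\tau),\qquad z\in\mathbb C^+ .
\end{equation}

\begin{thm}\label{thm:CLT}
Assume that

(a) $\bX_i=\mu+\bT^{1/2}\mathbf Z_i$, where the entries of the $\mathbf Z_i$ are i.i.d.\ from a fixed law with mean $0$, variance $1$ and fourth moment $3$;

(b) $p/\nu\to y\in(0,1)$;

(c) the eigenvalues of $\bT$ lie in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$, and their empirical distribution $H_p$ converges weakly to $H$.

For fixed $t\ge0$ and $f$ real analytic near $I=[\tau_-(1-\sqrt y)^2,\tau_+(1+\sqrt y)^2]$, put
$$
X_p(f;c,t)=\tr f\Big(\frac{\bW(c)}{\nu+t}\Big)-p\int f\,dF^{p/(\nu+t),H_p},\qquad
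t(y,H)=\frac{\pi}{\sup_{z\in\mathbb C^+}|\arg(-z\um(z))|}.
$$
Let $X_f$ be the Gaussian weak limit of $X_p(f;\bar\bX,0)$, which exists by Theorem 2.2 of Zheng, Bai and Yao (2015). Then

(i) if $t\le t(y,H)$, there is a center $c$, computed from the sample and $t$ alone, such that $X_p(f;c,t)-X_p(f;\bar\bX,0)\to0$ in probability for every such $f$;

(ii) if $t>t(y,H)$, there is a polynomial $f$ such that $X_p(f;c,t)$ does not converge weakly to $X_f$ for any choice of centers;

(iii) $t(y,H)\ge\pi/\arcsin\sqrt y$, with equality when $H$ is a point mass.
\end{thm}

These two theorems are proved in Section 3. We now turn to the $F$-matrix. Put $\nu_1=n-1$ and $\nu_2=N-1$. Let $\mathcal F_p(d_1,d_2)$ be the law of the eigenvalues of $\bW_1\bW_2^{-1}$ for independent $\bW_j\sim W_p(d_j,\bI)$, and let $\ell(c_x,c_y)$ be the vector of eigenvalues of $\bW_x(c_x)\bW_y(c_y)^{-1}$.

\begin{thm}\label{thm:F}
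Assume that both populations are normal, that $2\le p\le\min(\nu_1,\nu_2)$, and that $s,t$ are real numbers with $\nu_1+s>p-1$ and $\nu_2+t>p-1$.

(i) If $|s|\le2$ and $|t|\le2$, there are centers such that $\ell(c_x,c_y)$ has exactly the law $\mathcal F_p(\nu_1+s,\nu_2+t)$. For any $s,t$, such centers can exist only if
$$
|s|\le1+\frac{\min(\nu_1,\nu_1+s)}{p-1},\qquad|t|\le1+\frac{\min(\nu_2,\nu_2+t)}{p-1}.
$$

(ii) Let $s,t$ be fixed, $p\to\infty$, $p/\nu_j\to y_j\in(0,1)$ and $h=\sqrt{y_1+y_2-y_1y_2}$. Then
$$
\inf_{c_x,c_y}\TV\big(\ell(c_x,c_y),\mathcal F_p(\nu_1+s,\nu_2+t)\big)\to2\Phi\big(D_{-\pi}(\theta)/2\big)-1,
$$
where $\theta(\omega)=s\arg(h+y_1e^{i\omega})+t\arg(h-y_2e^{i\omega})$. The limit is zero if and only if $\max_\omega|\theta(\omega)|\le\pi$.

In both parts the centers can be chosen without knowledge of $\mu_x$, $\mu_y$ or $\bT$.
\end{thm}

For $s=t=1$, part (i) gives estimators of the means for which the $F$-matrix, with divisors $n$ and $N$, has exactly the eigenvalue distribution of $\mathbf G$.

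\medskip
\proof Apply the increasing map $\ell\mapsto\ell/(1+\ell)$ to all eigenvalues. It turns $\mathcal F_p(d_1,d_2)$ into the Jacobi law $\mathcal J(d_1,d_2)$ of (\ref{ens}). Let $\lambda\sim\mathcal J(\nu_1,\nu_2)$ be the vector obtained from the sample means.

Step 1. We claim that a vector $\tl$ with entries in $(0,1)$ is obtained from some pair of centers if and only if $|\chi|\le1$. Changing $c_x$ gives a vector $\lambda^\circ$ with $\lambda\prec\lambda^\circ$. By Lemma \ref{lem:inverse} applied to $\bW_y^{-1/2}\bW_x\bW_y^{-1/2}$, every such $\lambda^\circ$ in $(0,1)^p$ occurs. The same lemma applied to $\bW_x(c_x)^{-1/2}\bW_y\bW_x(c_x)^{-1/2}$ shows that changing $c_y$ then gives exactly the vectors $\tl\prec\lambda^\circ$. These two relations imply $|\chi|\le1$. Conversely, $|\chi|\le1$ says that $\tl_i\le\lambda_{i+1}$ and $\lambda_i\le\tl_{i+1}$ for $i<p$, and then $\lambda^\circ_i=\max(\lambda_i,\tl_i)$ satisfies both relations. The centers are computed from the data and $\tl$ only.

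Given a coupling of $\mathcal J(\nu_1,\nu_2)$ and $\mathcal J(\nu_1+s,\nu_2+t)$, we may draw $\tl$ from its conditional law given $\lambda$, realize it when $|\chi|\le1$, and keep the sample means otherwise. In the other direction, the vector produced by any centers can be coupled maximally with the target law. Hence the infimum in (ii) equals
\begin{equation}\label{Fcoupling}
\inf_{\rm couplings}\Pr(\max|\chi|>1).
\end{equation}

Step 2. Let $|s|,|t|\le2$, and write $s^\pm,t^\pm$ for the positive and negative parts. By (\ref{moves}), both $\mathcal J(\nu_1,\nu_2)$ and $\mathcal J(\nu_1+s,\nu_2+t)$ can be coupled to interlace below $\mathcal J(\nu_1+s^+,\nu_2-t^-)$. Gluing these couplings gives $|\chi|\le1$ almost surely, and Step 1 supplies the centers. For necessity, $|\chi|\le1$ implies $\tl_{p-1}\le\lambda_p$ and $\lambda_{p-1}\le\tl_p$, so Lemma \ref{lem:small} gives the bound on $|s|$. The reflection $\lambda\mapsto1-\lambda$ gives the bound on $|t|$.

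Step 3. The ratio of the two Jacobi weights is $\lambda^{s/2}(1-\lambda)^{t/2}$. In the variable $x=\cos\omega$ of (\ref{scale}) it is proportional to $e^{g_p(x)}$, where $g_p$ is a regular sequence with limit
$$
g(\cos\omega)=s\log|h+y_1e^{i\omega}|+t\log|h-y_2e^{i\omega}| .
$$
Since $y_1,y_2<h$, the conjugate series of $g$ is $\theta$. By fact (B) of Section 4, the two laws are within $o(1)$ in total variation of the laws $P^0$ and $P^{g_p}$ defined there. Now apply Lemma \ref{lem:opt} with $\alpha=-\pi$ to (\ref{Fcoupling}). \eprf

\section{The Proofs of Theorems \ref{thm:W} and \ref{thm:CLT}}

\noindent{\bf Proof of Theorem \ref{thm:W}.}
A linear change of variables reduces the problem to $\bT=\bI$. The eigenvalues $\lambda$ of $\bW$ then have the Laguerre law $\mathcal L(\nu)$ of (\ref{ens}). Given a coupling with $\lambda\prec\tl$, draw $\tl$ given $\lambda$, independently of the eigenvectors. Take $\delta$ from Lemma \ref{lem:inverse}, with independent fair signs. Then $\bW+\delta\delta^\top$ has eigenvalues $\tl$, and its law is invariant under orthogonal conjugation. The total variation distance between two invariant laws equals the distance between their eigenvalue laws.

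Part (i) now follows from (\ref{moves}) and Lemma \ref{lem:small}. As in the derivation of (\ref{Fcoupling}), the infimum in (ii) is the infimum of $\Pr(\lambda\not\prec\tl)$ over couplings of $\mathcal L(\nu)$ and $\mathcal L(\nu+t)$. The ratio of their weights is $\lambda^{t/2}$. In the variable (\ref{scale}) it is proportional to $e^{g_p}$, where $g_p$ is regular with limit $t\log|1+\sqrt y\,e^{i\omega}|$. The conjugate series of this limit is $\theta$, whose range on $[0,\pi]$ is $[0,t\arcsin\sqrt y]$. Fact (B) and Lemma \ref{lem:opt} with $\alpha=0$ give (ii). \eprf

\medskip
\noindent{\bf Proof of Theorem \ref{thm:CLT}.}
Here $\lambda$ and $\tl$ denote the eigenvalues of $\bW/\nu$ and $\bW(c)/\nu$, and limits of random quantities are in probability. The empirical distribution of $\lambda$ tends to $F^{y,H}$, and any neighborhood of $I$ contains all $\lambda_i$ with probability tending to one. See Bai and Silverstein (2010), and Xiao and Zhou (2010) for the smallest eigenvalue of the centralized matrix.

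\medskip
\noindent{\it The spectral shift of one degree of freedom.}
Taking imaginary parts in (\ref{MP}) gives $y\int|\tau\um/(1+\tau\um)|^2dH<1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{disc}
|1+z\um|=y\Big|\int\frac{\tau\um}{1+\tau\um}\,dH\Big|<\sqrt y .
\end{equation}
Hence $|\arg(-z\um)|\le\arcsin\sqrt y$. If $H$ is the point mass at $\tau$, then (\ref{MP}) is solved by $-z\um=1+\sqrt y\,\zeta$, where $z=\tau(1+\sqrt y\,\zeta)(1+\sqrt y/\zeta)$ and $|\zeta|<1$. This proves (iii).

Let $\kappa$ be the eigenvalues of the nonnegative definite matrix ${\rm diag}(\lambda)-\nu^{-1}\sqrt\lambda\sqrt\lambda^{\top}$, as in Mestre (2008). Then $\kappa\prec\lambda$. If $\xi_p$ is the indicator of $\bigcup_j[\kappa_j,\lambda_j]$, we have
$$
\exp\Big(-\int\frac{\xi_p(x)}{x-z}\,dx\Big)=\prod_j\frac{\kappa_j-z}{\lambda_j-z}=1-\frac1\nu\sum_j\frac{\lambda_j}{\lambda_j-z}\to-z\um(z).
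$$
The $\xi_p$ are bounded by one and, with probability tending to one, supported in a fixed compact set. So they converge weakly to the nonrandom function $\xi$, $0\le\xi\le1$, determined by
\begin{equation}\label{xi}
\log(-z\um(z))=-\int\frac{\xi(x)}{x-z}\,dx .
\end{equation}
Thus $-\pi^{-1}\arg(-z\um)$ is the Poisson integral of $\xi$, and $t(y,H)=1/\operatorname{ess\,sup}\xi$. At real points outside the support of $F^{y,H}$, the function $-z\um$ is real, and it is positive by (\ref{disc}). So $\xi=0$ almost everywhere outside this support.

\medskip
\noindent{\it The change of the centering term.}
Let $F_d$ be $F^{p/d,H_p}$ dilated by $d/\nu$. By (\ref{MP}), the Stieltjes transform of $pF_d$ is $\nu u+(d-p)/z$, where $u=u(z,d)$ solves
$$
\nu z=-\frac du+p\int\frac{\tau}{1+\tau u}\,dH_p(\tau).
$$
Implicit differentiation gives $\nu\,\partial_du=\partial_zu/u$, so the derivative of this transform in $d$ is $\partial_z\log(-zu)$. (Compare Lemma 4.1 of Zheng and Bai (2013).) Now $-zu\to-z\um\ne0$ locally uniformly on $\mathbb C\setminus I$, uniformly for $\nu\le d\le\nu+t$. By (\ref{xi}), the Stieltjes transform of $p(F_{\nu+t}-F_\nu)$ therefore tends to $-t\int\xi(x)(x-z)^{-2}dx$. With $f_p(x)=f(\nu x/(\nu+t))$, Cauchy's formula gives
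$$
p\int f_p\,d(F_{\nu+t}-F_\nu)\to t\int f'\xi\,dx .
$$
Also $X_p(f_p-f;\bar\bX,0)\to0$, because $p(f_p-f)$ converges uniformly near $I$. Consequently
\begin{equation}\label{diff}
X_p(f;c,t)-X_p(f;\bar\bX,0)=\sum_i\big[f_p(\tl_i)-f_p(\lambda_i)\big]-t\int f'\xi\,dx+o_P(1).
\end{equation}

\noindent{\it Proof of (i).}
Put $K(x)=t\int_0^x\xi$ and $K_p(x)=t\int_0^x\xi_p$. Then $K_p\to K$ uniformly, and $K$ is $1$-Lipschitz since $t\xi\le1$. The function
$$
L_p(x)=\min_{0\le v\le x}\{K_p(v)+x-v\}
$$
is nondecreasing and $1$-Lipschitz, and $\sup|L_p-K|\le\sup|K_p-K|$. Define
$$
\tl_i=\lambda_i+L_p(\lambda_{i+1})-L_p(\lambda_i)\quad(i<p),\qquad\tl_p=\lambda_p .
$$
Then $\lambda\prec\tl$, and Lemma \ref{lem:inverse} gives a center that depends only on the sample and $t$.

Let $G_p(x)$ be the length of $[0,x]\cap\bigcup_i[\lambda_i,\tl_i]$, so that $G_p(\lambda_i)=L_p(\lambda_i)-L_p(\lambda_1)$. The increments of $K$ over $[0,\lambda_1]$, $[\lambda_i,\lambda_{i+1}]$ and $[\lambda_p,\infty)$ tend to zero uniformly in $i$. Indeed, $dK$ has a bounded density carried by the support of $F^{y,H}$, and every open interval meeting this support contains an eigenvalue with probability tending to one. By monotonicity, $G_p\to K$ uniformly. The sum in (\ref{diff}) equals $\int f_p'\,dG_p$, and so it tends to $t\int f'\xi\,dx$.

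\medskip
\noindent{\it Proof of (ii).}
Fix $B>\max I$. Since $t\xi>1$ on a set of positive measure, there is a continuous $k\ge0$, supported in $(0,B)$, with $t\int k\xi>\int k$. Approximate $k$ uniformly on $[0,2B]$ by a polynomial $k_0$, and let $f'(x)=k_0(x)-(x/B)^j$. For large $j$ we have $f'\le0$ on $[2B,\infty)$ and
$$
\epsilon:=t\int f'\xi\,dx-\int_0^\infty(f')^+dx>0 .
$$
For any center the intervals $(\lambda_i,\tl_i)$ are disjoint. So the sum in (\ref{diff}) is at most $\int_0^\infty(f_p')^+dx=\int_0^\infty(f')^+dx$. Hence $X_p(f;c,t)\le X_p(f;\bar\bX,0)-\epsilon+o_P(1)$, and the two statistics cannot have the same weak limit. \eprf

\section{Technical Lemmas}

The first lemma is classical.

\begin{lem}\label{lem:inverse}
Let $\bA$ be symmetric with eigenvalues $\lambda$ and orthonormal eigenvectors $e_i$. The eigenvalues $\tl$ of $\bA+\delta\delta^\top$ satisfy $\lambda\prec\tl$. Conversely, if $\lambda\prec\tl$, there are $w_i=w_i(\lambda,\tl)\ge0$ such that $\delta=\sum_i\pm\sqrt{w_i}\,e_i$ gives the eigenvalues $\tl$ for every choice of signs.
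\end{lem}

\proof The first assertion follows from the min-max principle. If $\lambda\prec\tl$, cancelling common factors and expanding in partial fractions gives
$$
\prod_i\frac{\tl_i-z}{\lambda_i-z}=1+\sum_i\frac{w_i}{\lambda_i-z}
$$
with $w_i\ge0$. The right side equals $\det(\bA+\delta\delta^\top-z\bI)/\det(\bA-z\bI)$. \eprf

\medskip
Consider probability densities on increasing $p$-tuples that are proportional to
\begin{equation}\label{ens}
\prod_{i<j}(\lambda_j-\lambda_i)^\beta\prod_iw(\lambda_i).
\end{equation}
For $\beta=1$, the weight $\lambda^{(d-p-1)/2}e^{-\lambda/2}$ on $(0,\infty)$ gives the eigenvalue law $\mathcal L(d)$ of $W_p(d,\bI)$. The weight $\lambda^{(d_1-p-1)/2}(1-\lambda)^{(d_2-p-1)/2}$ on $(0,1)$ gives the eigenvalue law $\mathcal J(d_1,d_2)$ of $\bW_1(\bW_1+\bW_2)^{-1}$. See Muirhead (1982, Chapter 3).

\begin{lem}\label{lem:exact}
Let $\beta>0$. Let $w,\tilde w$ be positive continuous weights on $(0,\infty)$ or on $(0,1)$ for which (\ref{ens}) is integrable. Put $k(u)=u$ in the first case and $k(u)=u/(1-u)$ in the second. If $r=\tilde w/w$ is nondecreasing and $r/k^\beta$ is nonincreasing, then the laws (\ref{ens}) with weights $w$ and $\tilde w$ can be coupled so that $\lambda\prec\tl$.
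\end{lem}

\proof First restrict both laws to strictly increasing $p$-tuples in a finite grid $\varepsilon\mathbb Z\cap[a,b]$, where $[a,b]$ lies inside the interval. Consider the following continuous time Markov chain. A particle at $u$ jumps to $u-\varepsilon$ at rate $1$ if this is a vacant grid site. If $u+\varepsilon$ is a grid site, the particle jumps there at rate
$$
\frac{w(u+\varepsilon)}{w(u)}\prod_vb_u(v)^\beta,\qquad b_u(v)=1+\frac{\varepsilon}{u-v},
$$
where $v$ runs over the other particles. This rate vanishes when $u+\varepsilon$ is occupied. The chain is irreducible and reversible with respect to the discretized law (\ref{ens}). Define the chain for $\tilde w$ likewise. Note that $b_u$ is nonnegative and increasing on each of $(-\infty,u)$ and $[u+\varepsilon,\infty)$.

We run the two chains together on pairs with $\lambda\prec\tl$. A particle that is alone at its site jumps by itself, which cannot violate a weak inequality. Two particles at the same site jump together in a given direction at the smaller of their rates, and the faster one also jumps alone at the excess rate. Joint jumps preserve interlacing, because no third particle is at that site. Call the two particles \emph{earlier} and \emph{later} according to their places in the list $\lambda_1,\tl_1,\lambda_2,\dots,\tl_p$. It remains to show that the later one never jumps left alone, and the earlier one never jumps right alone.

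Let the common site be $u$. Suppose that the earlier particle cannot jump left. Then either $u$ is the first site, or the predecessor of this particle in its own configuration is at $u-\varepsilon$. In the second case, interlacing puts the predecessor of the later particle at $u-\varepsilon$ too. So the later particle cannot jump left either.

For jumps to the right there are two cases.

Case 1: $u=\lambda_i=\tl_i$. For $j\ne i$, the points $\lambda_j\le\tl_j$ lie on the same side of $u$, so $b_u(\lambda_j)\le b_u(\tl_j)$. Since $r$ is nondecreasing, the rate of $\lambda_i$ is at most that of $\tl_i$.

Case 2: $u=\tl_i=\lambda_{i+1}$. For $j<p$ with $j\ne i$, the points $\tl_j\le\lambda_{j+1}$ lie on the same side of $u$, so $b_u(\tl_j)\le b_u(\lambda_{j+1})$. The unmatched particles are $\lambda_1<u$ and $\tl_p>u$. Thus the rate of $\tl_i$ is at most that of $\lambda_{i+1}$ provided that
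\begin{equation}\label{rate}
\frac{r(u+\varepsilon)}{r(u)}\,b_u(\tl_p)^\beta\le b_u(\lambda_1)^\beta .
\end{equation}
We have $b_u(\lambda_1)\ge b_u(0)=(u+\varepsilon)/u$. On $(0,\infty)$ we have $b_u(\tl_p)\le1$, and on $(0,1)$ we have $b_u(\tl_p)\le b_u(1)=(1-u-\varepsilon)/(1-u)$. So (\ref{rate}) follows from $r(u+\varepsilon)/r(u)\le(k(u+\varepsilon)/k(u))^\beta$.

Any stationary law of the finite joint chain is therefore an interlacing coupling of the discretized laws. Let $\varepsilon\to0$, and then let $[a,b]$ increase to the whole interval. The marginals converge weakly and the relation $\prec$ is closed, so subsequential limits give the required coupling. \eprf

\medskip
With $\beta=1$, and writing $\prec$ between laws for the existence of such a coupling, we obtain
\begin{equation}\label{moves}
\mathcal L(d)\prec\mathcal L(d+t),\qquad\mathcal J(d_1,d_2)\prec\mathcal J(d_1+s,d_2-t),\qquad0\le s,t\le2,
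\end{equation}
whenever all degrees of freedom exceed $p-1$.

\begin{lem}\label{lem:small}
Let $p\ge2$. Let $\lambda,\tl$ have the laws $\mathcal L(d),\mathcal L(\tilde d)$, or the laws $\mathcal J(d,d_2),\mathcal J(\tilde d,\tilde d_2)$. If $\tl_{p-1}\le\lambda_p$ almost surely, then $\tilde d-d\le1+d/(p-1)$.
\end{lem}

\proof Rescale the small coordinates in (\ref{ens}) by $\varepsilon$. For $\tl$, also use $\tl_p-\tl_i\le\tl_p$. As $\varepsilon\to0$, this gives
$$
C_1\varepsilon^{pd/2}\le\Pr(\lambda_p\le\varepsilon)\le\Pr(\tl_{p-1}\le\varepsilon)\le C_2\,\varepsilon^{(p-1)(\tilde d-1)/2}
$$
with $C_1>0$. Hence $pd\ge(p-1)(\tilde d-1)$. \eprf

\medskip
The remaining lemmas concern $\mathcal L(\nu)$ and $\mathcal J(\nu_1,\nu_2)$ in the limits of Theorems \ref{thm:W}(ii) and \ref{thm:F}(ii). We treat them together by an increasing affine change of variable from $\lambda$ to $x$. For $x=\cos\omega$ it is given in the two cases by
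\begin{equation}\label{scale}
\frac\lambda\nu=|1+\sqrt y\,e^{i\omega}|^2;\qquad
\lambda=\frac{y_2|h+y_1e^{i\omega}|^2}{(y_1+y_2)^2},\quad1-\lambda=\frac{y_1|h-y_2e^{i\omega}|^2}{(y_1+y_2)^2}.
\end{equation}
Here $y,y_1,y_2,h$ are computed from the finite sample ratios. The density becomes proportional to
$$
\prod_{i<j}(x_j-x_i)\prod_i\exp\{-pV_p(x_i)/2+v_p(x_i)\}.
$$
Up to additive constants, $pV_p=\lambda-(\nu-p)\log\lambda$ and $v_p=-\frac12\log\lambda$ in the first case. In the second, $pV_p=-(\nu_1-p)\log\lambda-(\nu_2-p)\log(1-\lambda)$ and $v_p=-\frac12\log(\lambda(1-\lambda))$. Fix an interval $J=[-1-\varepsilon_0,1+\varepsilon_0]$ with $\varepsilon_0>0$ so small that $V_p$ and $v_p$ are analytic and converge uniformly in a complex neighborhood of $J$. On $J$, $V_p''$ is bounded below by a positive constant.

If $f(\cos\omega)=\sum_{k\ge0}a_k\cos k\omega$, write $f^\sharp(\omega)=\sum_{k\ge1}a_k\sin k\omega$ for the conjugate series. Let $R(z)=\sqrt{z^2-1}$, with $R(z)\sim z$ at infinity. We use three known facts.

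\smallskip
(A) The Mar\v cenko--Pastur or Wachter law with the finite sample ratios has density $\rho_p(x)=\pi^{-1}M_p(x)\sqrt{1-x^2}$. The functions $M_p$ are analytic near $[-1,1]$ and converge uniformly there to a function that is positive on $[-1,1]$. Near this interval, the Stieltjes transform of $\rho_p$ is $m_p=-V_p'/2+M_pR$.

(B) $x_1\to-1$ and $x_p\to1$ in probability.

(C) Put $\cN_p(f)=\sum_if(x_i)-p\int f\rho_p$. For $f$ real analytic near $[-1,1]$, $\cN_p(f)$ converges weakly to a normal variable with some mean $a(f)$ and variance $\|f^\sharp\|^2$. Moreover, $\cN_p((\cdot-z)^{-1})=O_P(1)$ uniformly on any fixed contour around $[-1,1]$.

\smallskip
For (A) and (B) see Bai and Silverstein (2010). Fact (C) is the normal case of Bai and Silverstein (2004) and Zheng (2012). For this form of the variance see also Johansson (1998) and Dumitriu and Paquette (2012). Fact (B) remains true when the degrees of freedom are shifted by fixed real numbers, because (\ref{moves}) bounds each eigenvalue stochastically between two integer cases.

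Call a sequence $g_p$ \emph{regular} if the $g_p$ are real on $J$, analytic in a fixed complex neighborhood of $J$, and converge uniformly there. Let $P^{g_p}$ be the law obtained by multiplying the above density by $\mathbf 1_{J^p}\exp\sum_ig_p(x_i)$ and normalizing.

\begin{lem}\label{lem:tilt}
Let $g_p\to g$ and $u_p\to u$ be regular. Then $P^{g_p}$ is contiguous to $P^0$. Under $P^{g_p}$, $\cN_p(f)$ is asymptotically normal with mean $a(f)+\langle f^\sharp,g^\sharp\rangle$ and variance $\|f^\sharp\|^2$. Moreover,
$$
\TV(P^{g_p},P^{u_p})\to2\Phi(\|g^\sharp-u^\sharp\|/2)-1 .
$$
\end{lem}

\proof The law $P^0$ is carried by a convex set, on which the Hessian of minus its log density is at least a positive constant times $p\bI$. By concentration for uniformly log-concave measures (Ledoux, 2001), $\cN_p(f)-E\cN_p(f)$ is sub-Gaussian with variance proxy $C\sup_J|f'|^2$. Apply this to $g_p-g$, and to $g_p$ for uniform integrability of the exponential. Together with (C) it gives
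$$
\log\frac{dP^{g_p}}{dP^0}=\cN_p(g)-a(g)-\tfrac12\|g^\sharp\|^2+o_P(1).
$$
The limits in (C) are jointly normal, by linearity. The first two assertions follow from Le Cam's first and third lemmas. The last follows by taking the limit of the $L^1(P^0)$ distance between the two uniformly integrable densities. \eprf

\medskip
The next lemma is the main step towards the asymptotic results.

\begin{lem}\label{lem:key}
Let $u_p$ and $g_p\to g$ be regular. Write $g^\sharp(\omega)=q(\cos\omega)\sin\omega$, and assume that $q>0$ on $[-1,1]$ and $\max g^\sharp<\pi$. Then $x\sim P^{u_p}$ and $\tilde x\sim P^{u_p+g_p}$ can be coupled so that $\Pr(x\prec\tilde x)\to1$.
\end{lem}

\proof We compare a Gaussian rank one update of the first ensemble with a Gaussian rank one downdate of the second. Throughout the proof we suppress the index $p$ on deterministic functions; all of them converge. We may assume that $g(\cos\omega)=\sum_{k\ge1}a_k\cos k\omega$ has no constant term. The $a_k$ decay geometrically, uniformly in $p$, so $q$ is analytic near $[-1,1]$.

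Step 1. \emph{Choice of the covariances.} Put $E_\pm=\exp(-g\pm Rq)$. Since $E_+=\exp\{-\sum_ka_k(z-R)^k\}$, it extends analytically to $\mathbb C\setminus[-1,1]$, is bounded away from zero and infinity, and tends to $1$ at infinity. Define
\begin{equation}\label{phi}
\varphi=\frac{E_+-E_-}{2MR}=\frac{e^{-g}\sinh(Rq)}{MR},\qquad\psi=e^{2g}\varphi .
\end{equation}
These functions are even in $R$, hence analytic near $[-1,1]$. At $x=\cos\omega$ we have $\sinh(Rq)/R=\sin g^\sharp(\omega)/\sin\omega$, which is positive by assumption, also at the endpoints. Thus $\varphi$ and $\psi$ are bounded away from zero in a fixed convex complex neighborhood $U$ of $[-1,1]$, and positive on $U\cap\mathbb R\subset J$. On the rest of the real line set them equal to $1$. We have $\Im E_+(x+i0)=\pi\varphi\rho$ and $\Im(1/E_+)(x+i0)=-\pi\psi\rho$, and therefore
\begin{equation}\label{inv}
E_+(z)=1+\int\frac{\varphi(x)\rho(x)}{x-z}\,dx,\qquad\frac1{E_+(z)}=1-\int\frac{\psi(x)\rho(x)}{x-z}\,dx .
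\end{equation}

Step 2. \emph{Two joint laws.} The law $P^u$ is the eigenvalue law of a real symmetric matrix with density proportional to $\exp\tr(-pV/2+v+u)(\bA)$ on the set of matrices with spectrum in $J$. Define two laws for $(\bA,\tilde\bA,\delta)$, both with $\tilde\bA=\bA+\delta\delta^\top$.
\begin{itemize}
\item Under $\mathbb P$, $\bA$ has this density and $\delta\mid\bA\sim N(0,\varphi(\bA)/p)$.
\item Under $\mathbb Q$, $\tilde\bA$ has the same density with $u+g$ in place of $u$, and $\delta\mid\tilde\bA\sim N(0,\psi(\tilde\bA)/p)$.
\end{itemize}
Let $x,\tilde x$ be the spectra of $\bA,\tilde\bA$. They always interlace. So it suffices to prove that the law of $\tilde x$ under $\mathbb P$ is within $o(1)$ of $P^{u+g}$ in total variation.

Let $E(z)=\det(\tilde\bA-z\bI)/\det(\bA-z\bI)$. Then
\begin{equation}\label{E}
E(z)=1+\delta^\top(\bA-z\bI)^{-1}\delta,\qquad1/E(z)=1-\delta^\top(\tilde\bA-z\bI)^{-1}\delta .
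\end{equation}
Under $\mathbb Q$, the coordinates of $\delta$ in an eigenbasis of $\tilde\bA$ are $\gamma_i\sqrt{\psi(\tilde x_i)/p}$, where $\gamma$ is a standard normal vector independent of $\tilde x$. With $k_z(x)=\psi(x)/(x-z)$, (\ref{inv}) gives
\begin{equation}\label{fluct}
\frac1{E(z)}-\frac1{E_+(z)}=-\frac1p\sum_i(\gamma_i^2-1)k_z(\tilde x_i)-\frac1p\cN_p(k_z).
\end{equation}
By (B), (C) and contiguity, the last term is $O_P(p^{-1})$ uniformly outside any neighborhood of $[-1,1]$. The first term is $O_P(p^{-1/2})$ in the same sense. Indeed, its conditional variance is $O(p^{-1})$, and Cauchy's formula bounds its supremum by its $L^2$ norm on a smaller contour. The same argument under $\mathbb P$ gives $E-E_+=O_P(p^{-1/2})$.

Fix a positively oriented ellipse $\Gamma\subset U$ around $[-1,1]$. Let $\Omega$ be the event that both spectra lie inside $\Gamma$ and that $|E/E_+-1|\le1/2$ on and outside $\Gamma$. If this bound holds and one spectrum lies inside $\Gamma$, so does the other, since $E$ has no zero or pole on or outside $\Gamma$. Hence $\mathbb P(\Omega)\to1$ and $\mathbb Q(\Omega)\to1$. On $\Omega$, the function $\eta=\log(E/E_+)$ is analytic outside $\Gamma$ and vanishes at infinity. Under both laws, $\sup_\Gamma|\eta|=O_P(p^{-1/2})$.

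Step 3. \emph{The likelihood ratio.} The map $(\bA,\delta)\mapsto(\tilde\bA,\delta)$ has Jacobian one. Let $\Lambda$ be the ratio of the densities of $\mathbb P$ and $\mathbb Q$ on $\Omega$, and let $\Lambda=0$ elsewhere. Put $b=\log\varphi-2v-2u$. Since $\log\psi=\log\varphi+2g$, on $\Omega$ we have
$$
2\log\Lambda={\rm const}+\tr b(\tilde\bA)-\tr b(\bA)+pS,
$$
$$
S=\tr V(\tilde\bA)-\tr V(\bA)-\delta^\top\varphi(\bA)^{-1}\delta+\delta^\top\psi(\tilde\bA)^{-1}\delta .
$$
Here and below, ``const'' is nonrandom but may depend on $p$. For $f$ analytic in $U$, the argument principle and integration by parts give
$$
\tr f(\tilde\bA)-\tr f(\bA)=-\frac1{2\pi i}\oint_\Gamma f'\log E\,dz .
$$
So the difference of the two traces of $b$ is ${\rm const}+O_P(p^{-1/2})$. By (\ref{E}) and the identity $1/(\psi E_+)=E_-/\varphi$,
$$
S=\frac1{2\pi i}\oint_\Gamma\Big[-V'\log E+\frac E\varphi+\frac1{\psi E}\Big]dz
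={\rm const}+\frac1{2\pi i}\oint_\Gamma\Big[-V'\eta+\frac{E_+e^{\eta}+E_-e^{-\eta}}{\varphi}\Big]dz .
$$
Expand the exponentials. By (\ref{phi}) and (A), the coefficient of $\eta$ is
$$
-V'+(E_+-E_-)/\varphi=-V'+2MR=2m_p .
$$
The product $m_p\eta$ is analytic outside $\Gamma$ and is $O(z^{-2})$ at infinity, so the linear term integrates to zero. Therefore, under both $\mathbb P$ and $\mathbb Q$,
\begin{equation}\label{LR}
\log\Lambda=c_p+\frac p{8\pi i}\oint_\Gamma\frac{E_++E_-}{\varphi}\,\eta^2dz+o_P(1)=c_p+O_P(1)
\end{equation}
for some constants $c_p$. For every $K>0$ we have $\mathbb Q(\Lambda>K)\le1/K$ and $\mathbb P(\Omega\cap\{\Lambda<1/K\})\le1/K$. So $c_p$ is bounded. Since $\mathbb E_{\mathbb Q}[\Lambda;\Lambda>K]=\mathbb P(\Lambda>K)$, it follows that $\Lambda$ is uniformly integrable under $\mathbb Q$. Also $\mathbb E_{\mathbb Q}\Lambda=\mathbb P(\Omega)\to1$.

Step 4. \emph{Averaging over $\delta$.} We work under $\mathbb Q$. Both $\Omega$ and $\Lambda$ are determined by $(\tilde x,\gamma)$. Let $\tilde x^*$ be a copy of $\tilde x$, independent of $(\tilde x,\gamma)$. The two vectors are ordered, lie in $J^p$, and have the same limiting empirical distribution. Hence $p^{-1}\sum_i(\tilde x_i-\tilde x_i^*)^2\to0$ in probability. Computing the conditional variance as in Step 2, we get
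$$
p^{-1/2}\sum_i(\gamma_i^2-1)\big[k_z(\tilde x_i)-k_z(\tilde x_i^*)\big]=o_P(1)
$$
uniformly on $\Gamma$. By (\ref{fluct}), replacing $\tilde x$ by $\tilde x^*$ and keeping $\gamma$ changes $\sqrt p\,\eta$ by $o_P(1)$. By (\ref{LR}) and uniform integrability, $\mathbb E|\Lambda(\tilde x,\gamma)-\Lambda(\tilde x^*,\gamma)|\to0$. Conditioning on $\tilde x$ and using Jensen's inequality, we conclude that $\mathbb E_{\mathbb Q}[\Lambda\mid\tilde x]\to1$ in $L^1$. This conditional expectation is the density of the measure $\mathbb P(\{\tilde x\in\cdot\,\}\cap\Omega)$ with respect to $P^{u+g}$. \eprf

\begin{rem}\rm
The construction is explicit. In Theorem \ref{thm:W}(ii), let $\bT=\bI$ and $0<t<\pi/\arcsin\sqrt y$. Formula (\ref{phi}) tells us to take $\delta\mid\bW\sim N(0,\varphi_t(\bW/\nu))$, where near the limiting support
$$
\varphi_t(x)=x^{(1-t)/2}\,\frac{\sin t\vartheta}{\sin\vartheta},\qquad\cos\vartheta=\frac{x+1-p/\nu}{2\sqrt x}.
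$$
For $t=1$ this is an independent observation. For $t=2$ it says that a single vector with conditional law $N(0,\bI+(\nu-p)\bW^{-1})$ asymptotically replaces two observations.
\end{rem}

\begin{lem}\label{lem:opt}
Let $g_p\to g$ be regular and $\alpha\in\{0,-\pi\}$. For $x\sim P^0$ and $\tilde x\sim P^{g_p}$, let $B_\alpha$ be the event that the counting function difference $\chi$ of $x$ and $\tilde x$ satisfies $\alpha\le\pi\chi\le\pi$ everywhere. Then
$$
\inf_{\rm couplings}\Pr(B_\alpha^c)\to2\Phi\big(D_\alpha(g^\sharp)/2\big)-1 .
$$
Moreover, $D_\alpha(g^\sharp)=0$ if and only if $\alpha\le g^\sharp\le\pi$ on $[0,\pi]$.
\end{lem}

\proof Call $\vartheta\in\mathcal K_\alpha$ \emph{strict} if $\max|\vartheta|<\pi$ and, when $\alpha=0$, also $\vartheta/\sin\omega>0$ on $[0,\pi]$. Suppose that a sine series $\vartheta$ has geometrically decaying coefficients and takes values in $[\alpha,\pi]$ on $[0,\pi]$. For $0<\epsilon<1$, the partial sums of $(1-\epsilon)\vartheta+\epsilon\sin\omega$ are eventually strict, because $|\sin k\omega/\sin\omega|\le k$. So $\vartheta$ is a limit in norm of strict elements. This applies to each element of $\mathcal K_\alpha$. It also proves the ``if'' part of the last assertion. The ``only if'' part holds because convergence in norm implies convergence in $L^2$. Write $D=D_\alpha(g^\sharp)$.

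\emph{Upper bound.} Let $u$ be a polynomial with $u^\sharp$ strict. If $\alpha=0$, Lemma \ref{lem:key} couples $P^0$ and $P^u$ so that $B_0$ has probability tending to one. If $\alpha=-\pi$, write $u^\sharp=q(\cos\omega)\sin\omega$. Choose a polynomial $q_2$ with $q^-<q_2<q^-+\epsilon$ on $[-1,1]$, and put $q_1=q+q_2$, so that $q^+<q_1<q^++\epsilon$. Choose polynomials $u_1,u_2$ with $u_j^\sharp=q_j(\cos\omega)\sin\omega$ and $u_1=u+u_2$. For small $\epsilon$, Lemma \ref{lem:key} couples each of $P^0$ and $P^u$ to interlace below $P^{u_1}$ with probability tending to one. Gluing these couplings gives $B_{-\pi}$ with probability tending to one.

In both cases, now couple $P^u$ maximally with $P^{g_p}$. By Lemma \ref{lem:tilt}, the upper limit of the infimum is at most $2\Phi(\|g^\sharp-u^\sharp\|/2)-1$. Take the infimum over $u$.

\emph{Lower bound.} We may assume that $D>0$. In the Hilbert space of sine series of finite norm, let $\vartheta^*$ be the projection of $g^\sharp$ on the closure of the convex set $\mathcal K_\alpha$. The unit vector $\sigma=(g^\sharp-\vartheta^*)/D$ satisfies
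\begin{equation}\label{sep}
\langle\sigma,\vartheta\rangle\le\langle\sigma,g^\sharp\rangle-D,\qquad\vartheta\in\mathcal K_\alpha .
\end{equation}
For $0<r<1$, let $\Pi_r$ multiply the $k$-th sine coefficient by $r^k$. This is the Poisson operator on odd functions. On $[0,\pi]$ it has a nonnegative kernel of mass at most one, so it preserves the bounds $\alpha\le\vartheta\le\pi$. Together with the first paragraph, this shows that $\mathcal K_\alpha$ is $L^1$-dense among the measurable functions from $[0,\pi]$ to $[\alpha,\pi]$.

Let $f^\sharp=\Pi_r\sigma$. Then $f$ is analytic near $[-1,1]$, and termwise integration gives
$$
\frac1\pi\int_{-1}^1f'(x)\vartheta(\arccos x)\,dx=\langle f^\sharp,\vartheta\rangle=\langle\sigma,\Pi_r\vartheta\rangle,\qquad\vartheta\in\mathcal K_\alpha .
$$
Taking the supremum over $\vartheta$ and using (\ref{sep}), we obtain
$$
C_f:=\frac1\pi\int_{-1}^1\max(\alpha f',\pi f')\,dx\le\langle\sigma,g^\sharp\rangle-D .
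$$
For any coupling, (B) shows that on $B_\alpha$
$$
\sum_if(\tilde x_i)-\sum_if(x_i)=\int f'\chi\,dx\le C_f+o_P(1).
$$
By Lemma \ref{lem:tilt}, the two sums, centered by $p\int f\rho_p$, are asymptotically normal with variance $\|f^\sharp\|^2$ and means $a(f)+\langle f^\sharp,g^\sharp\rangle$ and $a(f)$. Put $\Delta=\langle f^\sharp,g^\sharp\rangle-C_f$. Compare the event that the first centered sum exceeds $a(f)+C_f+\Delta/2$ with the event that the second exceeds $a(f)+\Delta/2$. This gives
$$
\liminf\Pr(B_\alpha^c)\ge2\Phi\big(\Delta/(2\|f^\sharp\|)\big)-1 .
$$
Finally, $\Delta\ge D+\langle\Pi_r\sigma-\sigma,g^\sharp\rangle$. As $r\to1$, the right side tends to $D$ and $\|f^\sharp\|\to1$. \eprf

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Askey, R. (1990). Graphs as an aid to understanding special functions. In {\it Asymptotic and Computational Analysis}, 3--33. Dekker.

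Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. {\it Ann. Probab.} {\bf 32}, 553--605.

Bai, Z. D. and Silverstein, J. W. (2010). {\it Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.

Borodin, A. and Gorin, V. (2015). General $\beta$-Jacobi corners process and the Gaussian free field. {\it Comm. Pure Appl. Math.} {\bf 68}, 1774--1844.

Driver, K. and Jordaan, K. (2007). Interlacing of zeros of shifted sequences of one-parameter orthogonal polynomials. {\it Numer. Math.} {\bf 107}, 615--624.

Driver, K., Jordaan, K. and Mbuyi, N. (2008). Interlacing of the zeros of Jacobi polynomials with different parameters. {\it Numer. Algorithms} {\bf 49}, 143--152.

Dumitriu, I. and Paquette, E. (2012). Global fluctuations for linear statistics of $\beta$-Jacobi ensembles. {\it Random Matrices Theory Appl.} {\bf 1}, 1250013.

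Forrester, P. J. and Rains, E. M. (2005). Interpretations of some parameter dependent generalizations of classical matrix ensembles. {\it Probab. Theory Related Fields} {\bf 131}, 1--61.

Holley, R. (1974). Remarks on the FKG inequalities. {\it Comm. Math. Phys.} {\bf 36}, 227--231.

Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. {\it Duke Math. J.} {\bf 91}, 151--204.

Ledoux, M. (2001). {\it The Concentration of Measure Phenomenon}. American Mathematical Society.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. {\it IEEE Trans. Inform. Theory} {\bf 54}, 5113--5129.

Muirhead, R. J. (1982). {\it Aspects of Multivariate Statistical Theory}. Wiley.

Najnudel, J. and Vir\'ag, B. (2021). The bead process for beta ensembles. {\it Probab. Theory Related Fields} {\bf 179}, 589--647.

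Pan, G. (2014). Comparison between two types of large sample covariance matrices. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} {\bf 50}, 655--677.

Xiao, H. and Zhou, W. (2010). Almost sure limit of the smallest eigenvalue of some sample correlation matrices. {\it J. Theoret. Probab.} {\bf 23}, 1--20.

Zheng, S. (2012). Central limit theorems for linear spectral statistics of large dimensional $F$-matrices. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} {\bf 48}, 444--476.

Zheng, S. and Bai, Z. D. (2013). A note on central limit theorems for linear spectral statistics of large dimensional $F$-matrix. arXiv preprint.

Zheng, S., Bai, Z. D. and Yao, J. (2015). Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. {\it Ann. Statist.} {\bf 43}, 546--591.

}
\end{document}
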